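# Sharp minimax risk of reduced rank regression with unknown error variances and unknown error dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** We find the asymptotic minimax prediction risk, with its exact constant, of reduced rank regression when the covariance of the Gaussian errors is unknown. Let the design have rank $q$, let there be $r$ responses, and let the coefficient matrix have rank at most $d=o(q+r)$. If the errors are independent and each has its own unknown variance, at most $\sigma^2$, the minimax risk is asymptotic to $\sigma^2d(q+r)$. Thus unknown heteroscedasticity costs nothing, even when the variances cannot be identified. If the errors may be dependent, with covariance at most $\sigma^2I$, the minimax risk is asymptotic to $\sigma^2d(\sqrt q+\sqrt r)^2$, which can be twice as large. Both results hold for every design, with no condition on the size or coherence of the coefficients. For designs of full row rank, every singular value shrinkage rule pays the larger constant already under independent errors.

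**MSC2020 subject classifications:** Primary 62C20, 62H12; secondary 62J07.

**Keywords and phrases:** Reduced rank regression, heteroscedasticity, dependent errors, minimax risk, singular value shrinkage.

## 1. Introduction

Consider $n$ observations on $r$ responses and $p$ predictors, related by

$$Y=XB+\varepsilon. \tag{1}$$

Here $X\in\mathbb R^{n\times p}$ is a fixed design of rank $q$, $B\in\mathbb R^{p\times r}$ is unknown, and $\varepsilon$ is a centred Gaussian matrix. An estimator $\hat B$ is judged by its prediction risk $E\|X\hat B-XB\|_F^2$.

Least squares has risk at most $\sigma^2qr$ whenever $\mathrm{Cov}(\mathrm{vec}\,\varepsilon)\preceq\sigma^2I$. This is also the minimax risk for independent $N(0,\sigma^2)$ errors. For unconstrained $B$, therefore, neither unequal variances nor dependence raises the minimax risk. We ask whether this remains true under the constraint $\mathrm{rank}(B)\le d$.

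### 1.1. Existing work

For errors with a common variance, Bunea et al. [3], Giraud [9] and Chen et al. [5] obtained prediction bounds of the optimal order $\sigma^2d(q+r)$. Donoho and Gavish [7, Theorem 9] proved that every estimator has maximum risk at least

$$\sigma^2\{d(q+r)-d^2-d\}. \tag{2}$$

For fixed rank, the best shrinkage of singular values was found by Shabalin and Nobel [19], Nadakuditi [17] and Gavish and Donoho [8]. In white noise, its worst limiting loss agrees with (2).

Guo et al. [10] studied (1) with a separate variance $\sigma_{ij}^2$ for every error. Their high probability bound uses a threshold that depends on these variances, and carries a factor $\log(n+r)$ on the squared scale. They proposed estimating the variances and reweighting, and left dependent errors for future study.

In matrix denoising, heteroscedasticity has been treated by correcting the diagonal of the Gram matrix (Zhang et al. [22]), by whitening (Leeb [15]), and by equalizing the noise with data-driven weights (Landa et al. [11, 12, 13]). Compton and Schramm [6] considered unknown variances in regression with one response. To our knowledge, the minimax constant has not been found for either unknown entrywise variances or unknown dependence.

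### 1.2. Main contributions of this work

We determine both constants. Unknown variances leave the constant $q+r$ unchanged, although they add $nr$ nuisance parameters to a model with $nr$ observations. Unknown dependence raises it to $(\sqrt q+\sqrt r)^2$. The larger constant is attained by an adaptive nuclear norm estimator. In general, the smaller one cannot be attained by any estimator that keeps the singular vectors of the least squares fit.

The main difficulty is that signal can imitate noise, so that even the average variance of a row may be impossible to estimate. We therefore compare several explanations of the same data. Their average variances agree outside a few rows and columns. Each explanation supplies an estimator that is optimal in its own weighted norm, and a convexity argument shows that the mean of these estimators is close enough to the explanations on average.

We use Stein's identity [20], the shrinker of [8], a projection argument going back to Schott [18], and posterior replicas as in [16]. The fact that balanced row and column variances restore the Marchenko–Pastur law also underlies [13]. We obtain the balance by adding noise.

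### 1.3. Notation

The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$. The Euclidean norm is $|\cdot|$, the entrywise product is $\circ$, and $\langle A,A'\rangle=\mathrm{tr}(A^TA')$. The projection onto the column space of $X$ is $P_X=\Gamma\Gamma^T$, where $\Gamma\in\mathbb R^{n\times q}$ has orthonormal columns. The leverages are $h_i=(P_X)_{ii}$. We put

$$m=q+r,\qquad \tau=\sqrt q+\sqrt r.$$

If $W=\sum_ks_kx_ky_k^T$ is a singular value decomposition (SVD), with $s_1\ge s_2\ge\cdots$, then $\eta(W)=\sum_k\eta(s_k)x_ky_k^T$. The dilation of $W$ is the symmetric matrix $\begin{pmatrix}0&W\\W^T&0\end{pmatrix}$.

## 2. Minimax risk of reduced rank regression

For a class $\mathcal C$ of error distributions, define

$$\mathcal R(\mathcal C)=\inf_{\hat B}\ \sup_{\mathrm{rank}(B)\le d}\ \sup_{\mathcal C}\ E\|X\hat B-XB\|_F^2,$$

where the infimum is over all estimators. Limits are taken along an arbitrary sequence of problems with $1\le d\le\min(q,r)$ and

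$$d/m\to0,\qquad q/r\text{ bounded away from }0\text{ and }\infty. \tag{3}$$

Nothing else is assumed about $n$, $p$ or $X$.

### 2.1. Reduced rank regression with unknown variances

Fix $K\ge1$. Let $\mathcal H_K$ be the class of independent errors $\varepsilon_{ij}\sim N(0,\sigma_{ij}^2)$ such that, for all $i$ and $j$,

$$\sigma_{ij}^2\le K\sigma^2,\qquad \rho_i:=\frac1r\sum_j\sigma_{ij}^2\le\sigma^2,\qquad \gamma_j:=\frac1q\sum_ih_i\sigma_{ij}^2\le\sigma^2. \tag{4}$$

For $K=1$, the only requirement is $\sigma_{ij}\le\sigma$. The following theorem is the main result.

**Theorem 2.1.** *Under (3), for every fixed $K\ge1$,*

$$\mathcal R(\mathcal H_K)=\{1+o(1)\}\,\sigma^2d(q+r).$$

The row and column bounds need not be equal.

**Corollary 2.2.** *Replace the last two conditions in (4) by $\sum_j\sigma_{ij}^2\le\Lambda_1$ and $\sum_ih_i\sigma_{ij}^2\le\Lambda_2$, where $\Lambda_1$ and $\Lambda_2$ are of order $\sigma^2m$. Under (3), the minimax risk is at most $\{1+o(1)\}d(\Lambda_1+\Lambda_2)$.*

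The proof of Theorem 2.1 uses the minimax theorem. For small leverages, we can give an estimator explicitly. Fix $0<\delta<1/10$ and let

$$\eta_*(s)=s^{-1}\{(s^2-m)^2-4qr\}^{1/2}\quad(s>\tau),\qquad \eta(s)=\omega(s/\tau)\eta_*(s). \tag{5}$$

Here $\omega$ is a fixed smooth nondecreasing function, equal to $0$ up to $1+2\delta$ and to $1$ from $1+3\delta$ on. We set $\eta=0$ on $[0,\tau]$.

Choose units in which $\sigma^2=1-\delta$. From the residuals $\hat\varepsilon=(I-P_X)Y$, compute

$$\hat\rho_i=\min\Big\{1-\delta,\frac1r\sum_j\hat\varepsilon_{ij}^2\Big\},\qquad \hat\gamma_j=\min\Big\{1-\delta,\frac1q\sum_ih_i\hat\varepsilon_{ij}^2\Big\}.$$

With an independent standard Gaussian matrix $G$, put

$$\hat F_{ij}=\Big\{\frac{(1-\hat\rho_i)(1-\hat\gamma_j)}{1-r^{-1}\sum_l\hat\gamma_l}\Big\}^{1/2}G_{ij},\qquad \hat B=X^+\eta\{P_X(Y+\hat F)\}. \tag{6}$$

**Proposition 2.1.** *Suppose (3) holds, $\max_ih_i\to0$ and $\log n=o(m)$. The maximum risk of (6) over $\mathcal H_K$ is at most $\{(1+14\delta)/(1-\delta)+o(1)\}\sigma^2d(q+r)$.*

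### 2.2. Reduced rank regression with unknown dependence

Let $\mathcal D$ contain all centred Gaussian errors with $\mathrm{Cov}(\mathrm{vec}\,\varepsilon)\preceq\sigma^2I$. Write $P_XY=\sum_ks_kx_ky_k^T$ and define

$$\hat B_\mu=X^+\sum_{k:\,s_k>\mu}(s_k-\mu^2/s_k)\,x_ky_k^T. \tag{7}$$

This is the adaptive nuclear norm estimator of [5] with weight exponent one.

**Theorem 2.3.** *Under (3),*

$$\mathcal R(\mathcal D)=\{1+o(1)\}\,\sigma^2d(\sqrt q+\sqrt r)^2.$$

*For fixed $0<\delta<1/10$ and $\mu=\sigma\tau/(1-2\delta)$, the maximum risk of (7) over $\mathcal D$ is at most $\{1+3\delta^2+o(1)\}d\mu^2$.*

Neither (6) nor (7) requires knowledge of $d$.

**Remark 1.** The proof of the bound for (7) uses only $d/m\to0$. If $q/r\to0$ or $\infty$, then $\tau^2/m\to1$, and that bound matches (2) as $\delta\downarrow0$. Passing to subsequences shows that the formulas for $\mathcal R(\mathcal H_1)$ and $\mathcal R(\mathcal D)$ hold with no restriction on $q/r$.

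**Remark 2.** Let $\tilde X$ be a compressed design of rank $k$, obtained by principal components or by a random projection independent of $\varepsilon$, as in [10]. Then $P_{\tilde X}Y=\tilde XB+P_{\tilde X}\varepsilon$. Apply (7) to $\tilde X$, with $d=o(k+r)$ and $\delta\to0$ slowly. Conditionally on $\tilde X$, the risk for estimating $XB$ is at most

$$\|(X-\tilde X)B\|_F^2+\{1+o(1)\}\sigma^2d(\sqrt k+\sqrt r)^2.$$

### 2.3. Reduced rank regression with singular value shrinkage

The next theorem explains why (6) alters the data before taking the SVD.

**Theorem 2.4.** *Suppose (3) holds and $q=n$. There are a matrix $B$ of rank $d$ and an error distribution in $\mathcal H_1$ such that, with $Y=\sum_ks_kx_ky_k^T$,*

$$E\min_{c_1,c_2,\dots}\Big\|\sum_kc_kx_ky_k^T-XB\Big\|_F^2\ge\{1-o(1)\}\,\sigma^2d(\sqrt q+\sqrt r)^2.$$

Thus rank penalization, nuclear norm penalization and all other rules that shrink the singular values of $Y$ fail to be asymptotically minimax over $\mathcal H_1$. This remains so if they are tuned with knowledge of $B$.

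## 3. Illustrative example

Take $X=I_n$, $r=n$, $d=1$ and $\sigma=1$. The minimax risk is asymptotic to $2n$ over $\mathcal H_1$ and to $4n$ over $\mathcal D$. The best maximum risk of singular value shrinkage is asymptotic to $4n$ over both classes.

The value $2n$ cannot be reached by first learning all the row variances. Suppose that $B=0$ and all variances equal one. Alternatively, let the first row of $B$ be standard Gaussian and the other rows be zero, with variances zero in the first row and one elsewhere. The two models give the same distribution of $Y$. Yet $\rho_1$ is one in the first and zero in the second, and the signals differ by about $n$ in squared norm. The ambiguity is of the same order as the minimax risk itself. Theorem 2.1 shows that it nevertheless leaves the constant unchanged.

## 4. Discussion

Under a rank constraint, independence of the errors has a value that it does not have in unconstrained regression. It lowers the minimax risk by the factor $(\sqrt q+\sqrt r)^2/(q+r)$. Given independence, knowing the individual variances brings no further first-order gain in the worst case.

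The results assume Gaussian errors, a known bound $\sigma$, and $d=o(q+r)$. For designs with large leverages, we prove that an optimal estimator exists but do not give a polynomial time algorithm. The model with independent rows and dependence within rows, suggested in [10], lies between $\mathcal H_1$ and $\mathcal D$. Our theorems determine its minimax risk within a factor of two, and its exact constant remains open.

## Appendix A: Some useful lemmas

The letters $c,C$ denote positive constants that may depend on fixed parameters such as $K$, $\delta$ and the bounds on $q/r$. All $o(\cdot)$ and $O(\cdot)$ terms are uniform in the signal and in the covariances satisfying the stated hypotheses.

**Lemma 1.** *Let $Z\in\mathbb R^{q\times r}$ be centred Gaussian with $\mathrm{Cov}(\mathrm{vec}\,Z)\preceq KI$.*

*(a) If $\varphi$ is $L$-Lipschitz for the spectral norm, then $P\{|\varphi(Z)-E\varphi(Z)|>t\}\le2e^{-t^2/(2KL^2)}$.*

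*(b) Let $K=1$, let $\psi$ be continuous, and let $g,g'$ be independent standard Gaussian vectors. With maxima over unit vectors,*

$$E\max_{x,y}\{x^TZy-\psi(x,y)\}\le E\max_{x,y}\{g^Tx+g'^Ty-\psi(x,y)\}.$$

*In particular, $E\|Z\|_2\le\tau$.*

*(c) $E\|Z\|_2\le\|EZZ^T\|_2^{1/2}+\|EZ^TZ\|_2^{1/2}+Cm^{1/4}(\log m)^{3/4}$.*

*Proof.* Parts (a) and (b) are Gaussian concentration and the Sudakov–Fernique inequality [1, 21]. Part (c) follows from [2, Corollary 2.2 and Lemma 2.5]. □

**Lemma 2.** *Let $A,A'$ be symmetric and let $\chi:\mathbb R\to\mathbb R$ be $L$-Lipschitz. Then $\|\chi(A)-\chi(A')\|_F\le L\|A-A'\|_F$. If $\chi(A)$ and $\chi(A')$ have rank at most $k$, then $\|\chi(A)-\chi(A')\|_*\le2kL\|A-A'\|_2$.*

*Proof.* For eigenvectors $z$ of $A$ and $z'$ of $A'$,

$$|z^T\{\chi(A)-\chi(A')\}z'|\le L|z^T(A-A')z'|.$$

Summing squares proves the first claim. In the second case, the left side vanishes outside $k$ rows and $k$ columns. The Frobenius norm is therefore at most $L\sqrt{2k}\|A-A'\|_2$, and the difference has rank at most $2k$. □

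A *weight* is a pair $w=(a,b)\in\mathbb R^q\times\mathbb R^r$ with entries in $[C^{-1},C]$ and

$$\sum_i|a_i-1|+\sum_j|b_j-1|\le Cd.$$

Products and powers of weights are entrywise. We write

$$w\circ A=\mathrm{diag}(a)A\,\mathrm{diag}(b),\qquad \|A\|_w^2=\langle w\circ A,A\rangle,\qquad \ell(w)=r\sum_ia_i+q\sum_jb_j.$$

We say that $Z$ has *profile* $w$ if its columns are independent $N(0,\Sigma_j)$ vectors with

$$\|\Sigma_j\|_2\le C,\qquad \Big\|\frac1r\sum_j\Sigma_j-\mathrm{diag}(a)\Big\|_2=o(1),\qquad \max_j\Big|\frac{\mathrm{tr}\,\Sigma_j}q-b_j\Big|=o(1). \tag{8}$$

Since $d=o(m)$, the matrix $v^{-1/2}\circ Z$ then has profile $w/v$ for every weight $v$.

Let $\nu_L,\nu_R$ be the Marchenko–Pastur laws on $[0,\tau^2]$ associated with $ZZ^T$ and $Z^TZ$ in white noise. For $s>\tau$, put $g_L(s)=\int s(s^2-y)^{-1}\nu_L(dy)$, and define $g_R$ likewise. They satisfy $g_L(s-rg_R)=g_R(s-qg_L)=1$, which gives

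$$qg_L(s)+rg_R(s)=s-\eta_*(s),\qquad s^2-\eta_*^2(s)=2m-\frac{(q-r)^2}{s^2}. \tag{9}$$

The moments $L_k,R_k$ of these laws satisfy $L_0=R_0=1$ and

$$L_k=r\sum_{l<k}R_lL_{k-1-l},\qquad R_k=q\sum_{l<k}L_lR_{k-1-l}. \tag{10}$$

**Lemma 3.** *Let $Z$ have profile $1$, and let $N_1,\dots,N_r$ be nonrandom matrices of bounded spectral norm. For fixed $k$, the variable*

$$\sum_j\big|\{(Z^TZ)^k\}_{jj}-R_k\big|+\max_j\big|\mathrm{tr}\,N_j\{(ZZ^T)^k-L_kI\}\big|$$

*is $o(m^{k+1})$ in $L^2$.*

*Proof.* Let $A$ be the dilation of $Z$. By the Gaussian Poincaré inequality, an entry of $A^{2k}$ has variance $O(m^{2k-1})$. Likewise, $\mathrm{tr}(NA^{2k})$ has variance $O(m^{2k})$ when $\|N\|_2\le C$. It therefore suffices to prove

$$\|EA^{2k}-\mathrm{diag}(L_kI,R_kI)\|_2=o(m^k). \tag{11}$$

Put $\mathcal S(M)=E(A'MA')$, where the expectation is over an independent copy $A'$ of $A$. Gaussian integration by parts gives

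$$EA^{2k}=\sum_{l=0}^{2k-2}E\{\mathcal S(A^l)A^{2k-2-l}\}.$$

For odd $l$, the matrix $M=A^l$ is block off-diagonal. The upper right block of $\mathcal S(M)$ has columns $\Sigma_jM_{12}e_j$, so $\|\mathcal S(M)\|_2\le C\sqrt m\|M\|_2$. These terms contribute $O(m^{k-1/2})$.

For even $l$, the diagonal blocks of $\mathcal S(M)$ are $\sum_j(M_{22})_{jj}\Sigma_j$ and $\mathrm{diag}_j\{\mathrm{tr}(\Sigma_jM_{11})\}$. By induction and (8), they equal $rR_{l/2}I$ and $qL_{l/2}I$, up to errors of spectral norm $o(m^{l/2+1})$ in $L^2$. Now (10) proves (11). □

For weights $v$ and $w=(a,b)$, and $W=\sum_ks_kx_ky_k^T$, define

$$f_v(W)=v^{1/2}\circ\eta(v^{-1/2}\circ W),$$

$$D_w(W)=\sum_{k:\,s_k>\tau}\eta(s_k)\big\{rg_R(s_k)\,x_k^T\mathrm{diag}(a)x_k+qg_L(s_k)\,y_k^T\mathrm{diag}(b)y_k\big\}.$$

**Lemma 4.** *Let $u,v,w$ be weights, let $Z$ have profile $w$, and let $\mathrm{rank}(\Theta)\le d$. Suppose $\kappa\to0$ and $\kappa^2m/\log m\to\infty$. With probability at least $1-e^{-c\kappa^2m}$, the following hold for every $Z'$ with $\|Z'-Z\|_2^2\le\kappa m$, where $W=\Theta+Z'$:*

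$$\langle u\circ Z',f_v(W)-\Theta\rangle=D_{uw}(v^{-1/2}\circ W)+o(dm), \tag{12}$$

$$\|Z'\|_u^2-\|Z'\|_F^2=\ell(uw)-\ell(w)+o(dm), \tag{13}$$

$$\|f_w(W)-\Theta\|_{1/w}^2\le\{1+14\delta+o(1)\}dm. \tag{14}$$

*Proof. Step 1: reduction to expectations.* Put $Z^\circ=w^{-1/2}\circ Z$, and let $\mathcal G$ be the set of matrices $Z$ with $\|Z^\circ\|_2\le(1+\delta/2)\tau$. By Lemma 1, with probability at least $1-e^{-cm}$, the matrix $Z$ and all the indicated $Z'$ lie in $\mathcal G$.

Only $O(d)$ entries of $w/v$ exceed $1+\delta/4$. On $\mathcal G$, the matrix $v^{-1/2}\circ W$ therefore has $O(d)$ singular values above $(1+\delta)\tau$. Also $|s-\eta(s)|\le C\sqrt m$. Hence $f_v(W)-\Theta$ has rank $O(d)$ and spectral norm $O(\sqrt m)$.

The function $\eta$ is $C$-Lipschitz, while $\eta g_L$ and $\eta g_R$ are bounded and $Cm^{-1/2}$-Lipschitz. Apply Lemma 2 to dilations, extending $\eta$ as an odd function and the other two as even functions. It follows that both sides of (12) and the left side of (14) are $Cd\sqrt m$-Lipschitz on $\mathcal G$ for the spectral norm. The same holds for the left side of (13). Indeed, if $u=(\alpha,\beta)$, it equals

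$$\sum_i(\alpha_i-1)\sum_jZ_{ij}^2+\sum_j(\beta_j-1)\sum_i\alpha_iZ_{ij}^2. \tag{15}$$

Extend these functions from $\mathcal G$ without increasing their Lipschitz constants. The functions and their extensions are bounded by polynomials in $m$ and $\|Z\|_2$, uniformly in $\Theta$. Thus $\mathcal G^c$ contributes $o(1)$ to their expectations. By Lemma 1(a), a deviation of $\kappa dm$ has probability at most $e^{-c\kappa^2m}$. Replacing $Z$ by $Z'$ changes each function by $o(dm)$.

It is therefore enough to prove the three statements in expectation, with $Z'=Z$. For (13), this follows from (8) and (15).

*Step 2: proof of (12).* Replacing $(Z,\Theta,u)$ by $(v^{-1/2}\circ Z,v^{-1/2}\circ\Theta,uv)$ reduces the claim to $v=1$. Let $\tilde Z$ be an independent copy of $Z$, and let $\dot\eta_W$ be the derivative of the matrix map $\eta$ at $W$. Stein's identity gives

$$E\langle u\circ Z,\eta(W)-\Theta\rangle=E\langle u\circ\tilde Z,\dot\eta_W(\tilde Z)\rangle. \tag{16}$$

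The derivative is bounded by Lemma 2, so we may condition on $Z\in\mathcal G$.

Call $k$ *large* if $s_k>(1+\delta)\tau$. Let $W_0$ be $W$ with its large components removed. Let $\Pi_L,\Pi_R$ project onto the orthogonal complements of the large left and right singular vectors. When $\eta(s_k)\ne0$, put

$$M_k=\Pi_L(s_k^2I-W_0W_0^T)^{-1},\qquad N_k=\Pi_R(s_k^2I-W_0^TW_0)^{-1}.$$

Both have norm $O(s_k^{-2})$. The usual formula for the derivative of a singular value function [4] reads

$$\dot\eta_W(A)=\mathcal T(A)+\sum_k\eta(s_k)\big\{x_k(s_kx_k^TA+y_k^TA^TW_0)N_k+M_k(s_kAy_k+W_0A^Tx_k)y_k^T\big\}.$$

Here $\mathcal T$ is the part involving two large indices. It has bounded norm and rank $O(d^2)$, so it contributes $O(d^2)$ to (16).

Write $u=(\alpha,\beta)$ and $A_\alpha=\mathrm{diag}(\alpha)$. The columns of $\tilde Z$ are independent. For a given $k$, the first term containing $A^T$ therefore contributes

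$$\eta(s_k)\sum_j\beta_jy_{kj}(W_0N_ke_j)^T\Sigma_jA_\alpha x_k=O\Big(\sum_j|y_{kj}|\Big)=O(\sqrt m).$$

The second such term obeys the same bound. The other two terms contribute

$$s_k\eta(s_k)\Big\{\sum_j\beta_j(N_k)_{jj}\,x_k^TA_\alpha\Sigma_jx_k+\sum_j\beta_jy_{kj}^2\,\mathrm{tr}(\Sigma_jA_\alpha M_k)\Big\}. \tag{17}$$

The difference $W_0-Z^\circ$ has nuclear norm $O(d\sqrt m)$, and both matrices have spectral norm at most $(1+\delta)\tau$. Expand $s_k^2M_k$ and $s_k^2N_k$ in geometric series. These converge uniformly because $s_k\ge(1+2\delta)\tau$. In each fixed term, replacing $W_0$ by $Z^\circ$ and removing the projection costs $O(d)$ in nuclear norm. Lemma 3 now gives, uniformly in $k$,

$$\sum_j|s_k^2(N_k)_{jj}-s_kg_R(s_k)|=o_P(m),\qquad \max_j\big|\mathrm{tr}\,\Sigma_jA_\alpha\{s_k^2M_k-s_kg_L(s_k)I\}\big|=o_P(m).$$

By (8), expression (17) is the $k$th summand of $D_{uw}(W)$ up to $o_P(m)$. The errors are bounded by $Cm$, and there are $O(d)$ summands. Taking expectations proves (12).

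*Step 3: proof of (14).* By rescaling, take $w=1$. Let $P$ be a projection of rank $d$ with $P\Theta=\Theta$. Let $\hat Q$, a function of $PZ$, be a projection of rank $d$ whose range contains the rows of $PW$. Then

$$\sum_{k>d}s_k^2\le\|W(I-\hat Q)\|_F^2=\|Z\|_F^2-\|PZ\|_F^2-\|(I-P)Z\hat Q\|_F^2.$$

We have $E\|PZ\|_F^2=dr+o(dm)$. Given $PZ$, the columns of $(I-P)Z$ are independent, and their conditional covariances have traces at least $\mathrm{tr}\,\Sigma_j-Cd=q-o(m)$. Hence

$$E\Big(\sum_{k>d}s_k^2-\|Z\|_F^2\Big)\le-dm+o(dm). \tag{18}$$

Next,

$$\|\eta(W)-\Theta\|_F^2=\|W-\eta(W)\|_F^2-\|Z\|_F^2+2\langle Z,\eta(W)-\Theta\rangle.$$

On $\mathcal G$ we have $\eta(s_k)=0$ for $k>d$. By Step 2, (9) and (18), the expected loss is at most

$$-dm+E\sum_{k\le d}\{s_k^2-2\eta(s_k)\eta_*(s_k)+\eta^2(s_k)\}+o(dm).$$

Each summand is at most $s_k^2$. If $s_k\ge(1+3\delta)\tau$, it is at most $2m$ by (9). Since $\tau^2\le2m$, each summand is at most $2(1+3\delta)^2m\le(2+14\delta)m$. This proves (14). □

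**Lemma 5.** *In a dominated statistical model, the minimax risk for estimating a finite-dimensional vector under squared error is the supremum of the Bayes risks over finitely supported priors.*

*Proof.* This is the minimax theorem of statistical decision theory; see [14, Chapter 2]. □

## Appendix B: Proofs of main theorems and corollaries

### B.1. Proof of Theorem 2.1

*Proof.* The class $\mathcal H_K$ contains white noise. In that model $\Gamma^TY$ is sufficient, and its mean ranges over all matrices of rank at most $d$. Thus (2) gives the lower bound.

*Step 1: posterior replicas.* Fix $0<\delta<1/10$ and an integer $T>1/\delta$. Add independent $N(0,\delta\sigma^2)$ noise to each entry of $Y$, which makes the model dominated. This randomization can be averaged out of the final estimator by Jensen's inequality. Choose units in which $(1+\delta)\sigma^2=1-\delta$. The new variance matrix $S$ has bounded entries, and its averages satisfy $\rho_i,\gamma_j\le1-\delta$.

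By Lemma 5, it suffices to bound the Bayes risk of an arbitrary finitely supported prior on $(M,S)$, where $M=XB$. Given $Y$, draw $(M_t,S_t)$, $t=1,\dots,T$, independently from the posterior. Put $\varepsilon_t=Y-M_t$. Each $(M_t,S_t,\varepsilon_t)$ has the same law as $(M,S,\varepsilon)$. Let

$$V=\frac1T\sum_t\|M_t-\bar M\|_F^2,\qquad \bar M=\frac1T\sum_tM_t.$$

The Bayes risk equals $EV/(1-1/T)$. The differences

$$\Delta=M_{t'}-M_t=\varepsilon_t-\varepsilon_{t'}=P_X(\varepsilon_t-\varepsilon_{t'}) \tag{19}$$

have rank at most $2d$, so $EV^2=O(d^2m^2)$ by Lemma 1. It is therefore enough to show that, with probability tending to one uniformly in the prior,

$$V\le\{1+14\delta+o(1)\}dm. \tag{20}$$

*Step 2: the replicas agree on most average variances.* Put $\kappa=(d/m)^{1/10}$. Let $\mathcal I$ consist of the subsets of $\{i:h_i\ge\kappa^3\}$ of size at most $d/\kappa^3=m\kappa^7$. There are at most $q/\kappa^3$ eligible indices, so

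$$\log|\mathcal I|=O\{m\kappa^7\log(1/\kappa)\}=o(\kappa^2m).$$

For $I\in\mathcal I$, let $P_I$ project onto the span of the columns of $X$ and the coordinate vectors $e_i$, $i\in I$.

Denote the averages (4) of $S_t$ by $\rho_i^t,\gamma_j^t$, and the rows of $\varepsilon_t$ by $\varepsilon_{ti}$. Call row $i$ *exceptional* if $\big||\varepsilon_{ti}|^2/r-\rho_i^t\big|>\kappa$ for some $t$. With probability tending to one, for all $t$, $j$ and $I\in\mathcal I$,

$$\|P_I\varepsilon_t\|_2\le C\sqrt m,\qquad \big||P_X\varepsilon_te_j|^2/q-\gamma_j^t\big|\le\kappa,\qquad \sum_{i\text{ exceptional}}(P_I)_{ii}\le m^{-2}. \tag{21}$$

The first bound follows from Lemma 1 and the second from Bernstein's inequality, with union bounds. For the third, each row is exceptional with probability at most $Ce^{-c\kappa^2m}$. Apply Markov's inequality and a union bound over $\mathcal I$.

Work on (21), and put

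$$\xi_i=\max_{t,t'}|\rho_i^t-\rho_i^{t'}|,\qquad \xi_j'=\max_{t,t'}|\gamma_j^t-\gamma_j^{t'}|.$$

Let $I$ be the set of nonexceptional rows with $\xi_i>4\kappa$, and let $J=\{j:\xi_j'>4\kappa\}$. For $i\in I$, take a pair attaining $\xi_i$ and let $\Delta$ be as in (19). Then

$$\xi_i\le\frac2r\big|\langle\varepsilon_{ti}+\varepsilon_{t'i},\Delta_i\rangle\big|. \tag{22}$$

This implies $|\Delta_i|^2\ge c\kappa^2m$. On the other hand, $|\Delta_i|^2\le h_i\|\Delta\|_2^2\le Ch_im$ and $\|\Delta\|_F^2\le Cdm$. Thus $h_i\ge c\kappa^2$ on $I$ and $|I|\le Cd/\kappa^2$. In particular, $I\in\mathcal I$ for large $m$.

For any matrix $A$, duality gives $\sum_i|\langle A_i,\Delta_i\rangle|\le\|A\|_2\|\Delta\|_*$. Apply this to $A=P_I(\varepsilon_t+\varepsilon_{t'})$, whose rows in $I$ are those in (22). Treat the columns in the same way, using $P_X\varepsilon_t$. Since $\|\Delta\|_*\le Cd\sqrt m$, we obtain

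$$\sum_{i\in I}\xi_i+\sum_{j\in J}\xi_j'\le Cd. \tag{23}$$

Hence $|J|\le d/\kappa^3$ as well.

*Step 3: one added noise matrix serves all replicas.* Define

$$a_i^t=1-\kappa\Big\lfloor\frac{\max_{t'}\rho_i^{t'}-\rho_i^t}\kappa\Big\rfloor\quad(i\in I),\qquad b_j^t=1-\kappa\Big\lfloor\frac{\max_{t'}\gamma_j^{t'}-\gamma_j^t}\kappa\Big\rfloor\quad(j\in J),$$

and set all other entries equal to one. Then $\delta+\rho_i^t\le a_i^t\le1$ and $\delta+\gamma_j^t\le b_j^t\le1$.

Choose an orthonormal basis matrix $\Gamma_I$ for the range of $P_I$, beginning with the vectors $e_i$, $i\in I$. In this basis $\mathrm{diag}(a^t)$ is still diagonal. By (23), it defines with $b^t$ a weight $w_t$ whose entries are at most one. The new row dimension is $q+o(m)$, and Appendix A will be used with this dimension in place of $q$.

The label $(I,J,w_1,\dots,w_T)$ belongs to a nonrandom set of size $\exp\{o(\kappa^2m)\}$. Indeed, it has $O(m\kappa^7)$ free entries, each with $O(1/\kappa)$ possible values.

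Let $G$ be an $n\times r$ standard Gaussian matrix, independent of everything else. Put

$$F_{ij}^t=\Big\{\frac{(a_i^t-\rho_i^t)(b_j^t-\gamma_j^t)}{1-\bar\gamma^t}\Big\}^{1/2}G_{ij},\qquad \bar\gamma^t=\frac1r\sum_j\gamma_j^t=\frac1q\sum_ih_i\rho_i^t.$$

Fix $(M_t,S_t)$ and a nonrandom label satisfying the preceding bounds. Then $\Gamma_I^T(\varepsilon_t+F^t)$ has profile $w_t$. To verify (8), note that

$$\frac1r\sum_j(b_j^t-\gamma_j^t)=1-\bar\gamma^t+o(1),\qquad \frac1q\sum_ih_i(a_i^t-\rho_i^t)=1-\bar\gamma^t+o(1).$$

The variances of $\varepsilon_t+F^t$ thus have row averages $a_i^t+o(1)$ and leverage-weighted column averages $b_j^t+o(1)$. The leverages may be replaced by $(P_I)_{ii}$, because $\sum_i|(P_I)_{ii}-h_i|\le|I|=o(m)$.

A union bound over labels now makes Lemma 4 available for the realized label and every $t$, with $u$ and $v$ among $1$, the weights $w_{t'}$ and their ratios.

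Set

$$W=\Gamma_I^T(Y+F^1),\qquad \Theta_t=\Gamma_I^TM_t,\qquad Z_t=W-\Theta_t.$$

On nonexceptional rows, the coefficients of $G_{ij}$ in $F^1-F^t$ are $O(\kappa)$ by construction. On exceptional rows they are bounded. Condition on $Y$ and the replicas, which leaves $G$ standard Gaussian. Lemma 1 and the last bound in (21) give

$$\|\Gamma_I^T(F^1-F^t)\|_2=O_P(\kappa\sqrt m).$$

Consequently, with probability tending to one, (12)–(14) hold for each $Z_t$ with profile $w_t$ and the same matrix $W$.

*Step 4: averaging the estimators.* Put $\hat\Theta_t=f_{w_t}(W)$ and $H_t=W-\hat\Theta_t$. The mean minimizes the average squared distance, so

$$V\le\frac1T\sum_t\Big\|\Theta_t-\frac1T\sum_{t'}\hat\Theta_{t'}\Big\|_F^2=\frac1{T^2}\sum_{t,t'}\big\{\|Z_t\|_F^2-2\langle Z_t,H_{t'}\rangle+\langle H_t,H_{t'}\rangle\big\}.$$

For the pair $(t,t')$, write $u=w_t/w_{t'}$. We have $2\langle H_t,H_{t'}\rangle\le\|H_{t'}\|_u^2+\|H_t\|_{1/u}^2$. By symmetry of the double sum, replacing its last term by $\|H_{t'}\|_u^2$ gives an upper bound. Use

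$$H_{t'}=Z_t-(\hat\Theta_{t'}-\Theta_t)=Z_{t'}-(\hat\Theta_{t'}-\Theta_{t'}).$$

The resulting summand equals

$$\|\hat\Theta_{t'}-\Theta_{t'}\|_u^2+2\big\{\langle Z_t,\hat\Theta_{t'}-\Theta_t\rangle-\langle u\circ Z_{t'},\hat\Theta_{t'}-\Theta_{t'}\rangle\big\}+\big\{\|Z_{t'}\|_u^2-\|Z_t\|_F^2\big\}.$$

Since $u\le1/w_{t'}$ entrywise, (14) bounds the first term by $\{1+14\delta+o(1)\}dm$.

Since $uw_{t'}=w_t$, (12) shows that both inner products equal $D_{w_t}(w_{t'}^{-1/2}\circ W)+o(dm)$. They therefore cancel up to $o(dm)$.

By (13), the last term is

$$\|Z_{t'}\|_F^2-\|Z_t\|_F^2+\ell(w_t)-\ell(w_{t'})+o(dm),$$

whose average over $t,t'$ is $o(dm)$. This proves (20). Returning to the original units and letting $\delta\downarrow0$ completes the proof. □

### B.2. Proof of Corollary 2.2

*Proof.* Put $\sigma_0^2=\min(\Lambda_1/r,\Lambda_2/q)$. If $\sigma_0^2=\Lambda_2/q$, append zero responses until there are $\lceil\Lambda_1/\sigma_0^2\rceil$ of them. Otherwise, append zero observations, each with its own indicator predictor, until the design has rank $\lceil\Lambda_2/\sigma_0^2\rceil$. The enlarged model satisfies (3), and it satisfies (4) with $\sigma_0$ and a bounded $K$. Apply Theorem 2.1 and discard the added entries. □

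### B.3. Proof of Proposition 2.1

*Proof.* Define $F$ as in (6), with the true $\rho_i$ and $\gamma_j$. The calculation in Step 3 of B.1 shows that $\Gamma^T(\varepsilon+F)$ has profile $1$.

On the event $\|P_X\varepsilon\|_2\le C\sqrt m$, we have, uniformly in $i$ and $j$,

$$\sum_j(P_X\varepsilon)_{ij}^2\le Ch_im=o(m),\qquad \sum_ih_i(P_X\varepsilon)_{ij}^2\le Cm\max_ih_i=o(m).$$

Let $\kappa\to0$ sufficiently slowly. Bernstein's inequality and $\log n=o(m)$ show that all errors $\hat\rho_i-\rho_i$ and $\hat\gamma_j-\gamma_j$ are $O(\kappa)$, with failure probability at most $e^{-c\kappa^2m}$. Conditionally on such $\varepsilon$, Lemma 1 gives $\|\Gamma^T(\hat F-F)\|_2\le C\kappa\sqrt m$ with failure probability at most $e^{-cm}$.

Now apply (14). The excluded events contribute $o(1)$ to the risk, because the second moment of the loss is polynomial in $m$. □

### B.4. Proof of Theorem 2.3

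*Proof. Upper bound.* Put $W=\Gamma^TY/\mu=\Theta+Z$, so that the threshold is one. Let $P,Q$ be projections of rank $d$ with $\Theta=P\Theta Q$. Define

$$Z_0=Z(I-Q),\qquad \zeta=\sup_{l\ge0}\|P(Z_0Z_0^T)^lZQ\|_2.$$

With probability at least $1-Ce^{-cm}$,

$$\|Z\|_2\le1-\delta,\qquad \|PZ\|_2+\|ZQ\|_2\le1-\delta,\qquad \zeta\le\delta^2/2, \tag{24}$$

and, for all unit vectors $x,y$,

$$x^TZy\le(1-2\delta)\max\{|(I-P)x|,|(I-Q)y|\}+\delta^2/2. \tag{25}$$

The first two bounds follow from Lemma 1 and $d=o(m)$. For (25), apply Lemma 1(b) to $\mu Z/\sigma$ with $\psi=\sqrt q|(I-P)x|+\sqrt r|(I-Q)y|$. The expected maximum is at most $2\sqrt d+2$, and Lemma 1(a) applies.

To bound $\zeta$, note that $\|Z\|_2\le1-\delta$ handles all but a fixed number of $l$. For fixed $l$ and unit $x,y$, the function $x^T(Z_0Z_0^T)^lZy$ is odd in $Z$ and $(2l+1)$-Lipschitz on the unit spectral ball. It has an odd Lipschitz extension, which has mean zero. Lemma 1(a), with nets of size $9^d$ on the unit spheres of the ranges of $P$ and $Q$, gives the claim.

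Work on (24) and (25). Let $f=\sum_{s_k>1}(s_k-s_k^{-1})x_ky_k^T$ be the estimator of $\Theta$, and put $H=W-f$. The sum has at most $d$ terms. Also $\|H\|_2\le1$ and $0\preceq W^TH\preceq I$. Since $f-\Theta=Z-H$,

$$\|f-\Theta\|_F^2=\langle f,Z-PZQ-H\rangle+\langle f-\Theta,PZQ\rangle+\langle\Theta,H\rangle. \tag{26}$$

The middle term is at most $2d\zeta$.

For the first term, fix a singular triple $(s,x,y)$ with $s>1$, and put $t=1/s$. The singular vector equations give $|(I-P)x|\le t$ and $|(I-Q)y|\le t$. If $t\le\delta$, then

$$x^T(Z-PZQ)y\le t(\|PZ\|_2+\|ZQ\|_2)+t^2\le t.$$

If $t>\delta$, then (24) and (25) bound the same quantity by $(1-2\delta)t+\delta^2\le t$. As $x^THy=t$, the first term in (26) is nonpositive.

For the last term, write $H=WN$, where $N=I-\sum_{s_k>1}(1-s_k^{-2})y_ky_k^T$. Then $(I-P)H=(I-P)ZN$, and hence

$$\langle\Theta,H\rangle=\langle WQ,H\rangle-\langle ZQ,H\rangle\le d+2d\zeta-\langle ZQ,ZN\rangle. \tag{27}$$

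For a triple as above, $s^2(I-Q)y=Z_0^T(\Theta y+Zy)$. With $A=s^{-2}Z_0Z_0^T$, this yields

$$Zy=(I-A)^{-1}ZQy+\sum_{l\ge1}A^l\Theta y.$$

Since $\|A\|_2\le s^{-2}$ and $|\Theta y|\le s+1$,

$$(1-s^{-2})\langle ZQy,Zy\rangle\le|ZQy|^2+s^{-2}(s+1)\zeta\le|ZQy|^2+2\zeta.$$

Summing over these triples shows that $\langle ZQ,ZN\rangle\ge-2d\zeta$. By (26) and (27), the loss is at most $d(1+6\zeta)\le d(1+3\delta^2)$.

Outside the event, the loss is at most $2\|Z\|_F^2+2m$, and its contribution to the risk is negligible. Multiplying by $\mu^2$ proves the bound for (7). Letting $\delta\downarrow0$ gives the upper bound for $\mathcal R(\mathcal D)$.

*Lower bound.* Restrict to errors $\varepsilon=\Gamma Z$ with $\mathrm{Cov}(\mathrm{vec}\,Z)\preceq\sigma^2I$. The data are then equivalent to $W=\Theta+Z\in\mathbb R^{q\times r}$. This model is invariant under $W\mapsto O_1WO_2^T$ for orthogonal $O_1,O_2$. Averaging over the group makes any estimator equivariant without increasing its maximum risk.

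An equivariant estimate is unchanged when $x_k$ and $y_k$ are reflected together, because this leaves $W$ unchanged. It is therefore a linear combination of the matrices $x_ky_k^T$. Theorem 2.4, applied with the design $I_q$, gives the lower bound. □

### B.5. Proof of Theorem 2.4

*Proof.* Take $\sigma=1$. Since $q=n$, every matrix of rank $d$ is a possible value of $XB$. Fix a small $\vartheta>0$, put $\theta=(1-2\vartheta)\tau$, and take

$$XB=\begin{pmatrix}\theta I_d&0\\0&0\end{pmatrix},\qquad \varepsilon=\begin{pmatrix}0&\vartheta^2G_1\\\vartheta^2G_2&G_0\end{pmatrix},$$

where $G_0,G_1,G_2$ are independent standard Gaussian matrices. These errors belong to $\mathcal H_1$.

Let $(s,x,y)$ be a singular triple of $Y$. Split $x=(x',x'')$ and $y=(y',y'')$ according to the blocks. We claim that, with probability tending to one, every triple satisfies

$$|x'|+|y'|\le C\vartheta, \tag{28}$$

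with $C$ independent of $\vartheta$.

The first blocks of the singular vector equations give

$$(s\mp\theta)(x'\pm y')=\vartheta^2(G_1y''\pm G_2^Tx'').$$

With probability tending to one, the right side has norm at most $4\vartheta^2\tau$. This proves (28) when $|s-\theta|\ge\vartheta\tau$.

Divide $[\theta-\vartheta\tau,\theta+\vartheta\tau]$ into finitely many intervals of length $\lambda\tau$, with $\lambda$ fixed. For small $\vartheta$, these lie inside the Marchenko–Pastur bulk. With probability tending to one, each contains at least $c_\vartheta\lambda m$ singular values of $G_0$, where $c_\vartheta$ does not depend on $\lambda$.

For the interval containing $s$, let $U_*,D_*,V_*$ be the corresponding part of the SVD of $G_0$. The second blocks of the equations give

$$(sI-D_*)(U_*^Tx''+V_*^Ty'')=\vartheta^2\,[\,U_*^TG_2,\ V_*^TG_1^T\,]\begin{pmatrix}y'\\x'\end{pmatrix}.$$

The left side has norm at most $2\lambda\tau$. Given $G_0$, the bracketed matrix for each interval is standard Gaussian, with at least $c_\vartheta\lambda m$ rows and $2d=o(m)$ columns. With probability tending to one, all these matrices have least singular value at least $(c_\vartheta\lambda m)^{1/2}/2$ [21]. Thus $|x'|+|y'|\le C\vartheta^{-2}(\lambda/c_\vartheta)^{1/2}$. Choosing $\lambda$ small proves (28).

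Finally, $\sum_k|y_k'|^2\le d$. On (28),

$$\min_{(c_k)}\Big\|\sum_kc_kx_ky_k^T-XB\Big\|_F^2=d\theta^2-\theta^2\sum_k(x_k'^Ty_k')^2\ge(1-C^2\vartheta^2)(1-2\vartheta)^2d\tau^2.$$

Letting $\vartheta\to0$ sufficiently slowly completes the proof. □
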